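# The Logarithmic Price of Signaling in Heavy-Traffic Routing over an Intermittent Link

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two identical discrete-time queues, with Bernoulli arrivals of rate $\lambda$ and geometric services of rate $\mu$, are operated by two controllers. Each controller sees only its own queue, and it can communicate only by sending or withholding a customer. Ouyang and Teneketzis showed that, when a customer can be sent in every slot, such signaling attains the centralized average cost. We study the same system, with linear holding cost, when the link between the queues is available in each slot with probability $p$ and both controllers see its state. The equality of the two optimal costs fails for every $0<p<1$ and all $0<\lambda<\mu<1$. For fixed $\mu$, small $p$ and heavy traffic, $0<\mu-\lambda\le p^2$, their difference is of exact order $\log(1/p)$. The lower bound covers all decentralized policies, and an explicit policy matches it. In the same regime, one free bit in each direction per available slot reduces the difference to a constant, while the midpoint threshold rule that is optimal for $p=1$ loses at least order $1/p$.

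## 1 Introduction

Routing to parallel queues under centralized information is a classical subject (Winston 1977; Ephremides et al. 1980; Hajek 1984). Work on limited information mostly concerns explicit messages. Gamarnik et al. (2018) prove delay lower bounds for a dispatcher with few messages and little memory. Mendelson and Kuang (2022) track queue lengths within error $h$ using messages at rate $O(h^{-2})$.

When no messages are available, information must travel through the control actions. This is called signaling (Witsenhausen 1968; Grover and Sahai 2010). Mahajan (2013) gives structural results for controllers that share their actions. The closest work to ours is that of Ouyang and Teneketzis (2014), in which each of two controllers may send one customer per slot to the other's queue. They prove that a threshold policy $\hat g$ attains the centralized cost over finite horizons when the initial lengths are equal and commonly known. It also attains the centralized average cost from finitely supported initial distributions.

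In that model the link is fast enough to undo every fluctuation in the slot where it occurs. We let the link be available with probability $p$, so that $p=1$ is their model. Imbalances can now accumulate, and a slot spent on a signal is a slot not spent on reducing them. This raises three questions.

Is decentralization still free when $p<1$? If not, how large is its price? Is that price due to a shortage of bits, or to the use of customers as bits?

We answer them in Sections 5 and 6 and return to them in Section 7.

### Contribution of the paper

The holding cost is linear throughout. We show that decentralization has a positive price for every $0<p<1$ and all $0<\lambda<\mu<1$.

Our main result concerns fixed $\mu$, small $p$ and $0<\varepsilon:=\mu-\lambda\le p^2$. With $\sigma^2:=\lambda(1-\lambda)+\mu(1-\mu)$, the optimal centralized and decentralized average costs are

$$J_c=\frac{\sigma^2}{2\varepsilon}+\frac{\sigma^2}{2p}+O(1),\qquad J_d=J_c+\Theta\Big(\log\frac1p\Big).$$

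In this regime, one free bit per controller in each available slot removes the logarithm, and the direct extension of $\hat g$ loses $\Omega(1/p)$. We know of no earlier matching bounds on a nonzero price of signaling in this model.

Several ingredients come from other work. Banerjee et al. (2023) obtain analogues of the two leading terms of $J_c$ for a centralized dispatcher that steers a small fraction of its arrivals. Our cost estimates use the drift method (Eryilmaz and Srikant 2012). The lower bound uses the rectangle property of communication protocols (Kushilevitz and Nisan 1997). Our policy uses error-triggered reports, as in Mendelson and Kuang (2022), with a tolerance proportional to the tracked quantity, as in distributed counting (Liu et al. 2012; Felber and Ostrovsky 2015).

### Organization

Section 2 defines the model. Section 3 treats centralized control, and Section 4 defines our policy. Section 5 proves that the price is positive, and Section 6 finds its order. Section 7 concludes. The appendices contain the longer proofs.

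### Notation

Superscripts index stations and subscripts index time. $\mathbf E_t$ is expectation given everything that precedes slot $t$, including the queue lengths at its start. For a process $Z$ we write

$$dZ_t=Z_{t+1}-Z_t,\qquad \langle Z\rangle_T=\frac1T\sum_{t<T}\mathbf E Z_t .$$

The letters $c,C$ denote positive constants that depend only on $\mu$ and may change between occurrences. The same holds for constants in $O(\cdot)$. A term $o(1)$ vanishes as $T\to\infty$ with all parameters fixed.

## 2 System Model and Problem Formulation

### System Model

Let $0<\lambda<\mu<1$ and $0<p\le1$. The arrivals $A^i_t$, potential services $D^i_t$ and link states $B_t$ are independent Bernoulli variables with means $\lambda$, $\mu$ and $p$. The link is *up* if $B_t=1$ and *down* otherwise. The initial lengths are finitely supported, and independent of each other and of these variables. For $\{i,j\}=\{1,2\}$,

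$$\overline X^i_t=(X^i_t-D^i_t)^++A^i_t,\qquad X^i_{t+1}=\overline X^i_t-U^i_t+U^j_t, \tag{1}$$

where the action $U^i_t\in\{0,1\}$ satisfies $U^i_t\le\min(B_t,\overline X^i_t)$.

Under a *decentralized* policy, $U^i_t$ is a function of $X^i_0,A^i_{0:t},D^i_{0:t},B_{0:t}$ and $U^j_{0:t-1}$. A *centralized* policy may use the information of both controllers. The word *policy* alone allows either kind.

We write

$$S=X^1+X^2,\quad \Delta=X^1-X^2,\quad G=|\Delta|,\quad Y=\min(X^1,X^2),$$

and use bars for the same functions of $\overline X$. Let $u_t=U^1_t-U^2_t$. Let $I_t=\sum_iD^i_t1_{\{X^i_t=0\}}$ count the unused services in slot $t$.

### 2.1 The finite and infinite horizon problems

The costs of a policy $g$ are

$$J^g_T=\sum_{t<T}\mathbf ES_t,\qquad J^g=\limsup_{T\to\infty}J^g_T/T .$$

The infima of $J^g$ over centralized and decentralized policies are $J_c$ and $J_d$.

## 3 Qualitative Properties of Optimal Centralized Policies

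Let $\gamma(x)$ result from moving one customer from the longer queue of $x$ to the shorter, with $\gamma(x)=x$ in a tie. The centralized policy $g^c$ applies $\gamma$ whenever the link is up. Its $n$-slot cost satisfies $V_0=0$ and

$$V_{n+1}(X_t)=S_t+\mathbf E_t\big[(1-p)V_n(\overline X_t)+pV_n(\gamma(\overline X_t))\big]. \tag{2}$$

Put $\delta V(a,b)=V(a+1,b)-V(a,b+1)$.

**Lemma 1.** *Each $V_n$ is symmetric and coordinatewise nondecreasing, and $\delta V_n(a,b)\ge0$ for $a\ge b$. If $p<1$, then $\delta V_n(1,0)$ and $\delta V_n(3,2)$ are bounded away from zero over $n\ge4$.*

The proof is in Appendix A. Telescoping (2) gives, for every policy $g$,

$$J^g_T-J^{g^c}_T=\sum_{t<T}\mathbf E\Big[B_t\Big(V_{T-t-1}(X_{t+1})-V_{T-t-1}(\gamma(\overline X_t))\Big)\Big]. \tag{3}$$

For a fixed total, $V_n$ is nondecreasing in the gap, and $\gamma$ gives the smallest feasible gap. So every integrand in (3) is nonnegative, and $g^c$ is optimal for both problems.

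We therefore call the event $M_t=\{B_t=1,\ u_t\ne\operatorname{sign}\overline\Delta_t\}$ a *miss*. The *loss* $L_t=B_t\overline G_t-u_t\overline\Delta_t$ satisfies

$$\overline G_t1_{M_t}\le L_t\le2\overline G_t1_{M_t}. \tag{4}$$

## 4 The Decentralized Policy $g^*$ and Preliminary Results

Let $w_0=K/\sqrt p$, where $K$ is a large constant, depending only on $\mu$, that is fixed in Appendix D. Take $p$ small enough that $100\le w_0\le1/p$.

The controllers keep a common estimate $m_t\in[0,\infty)^2$ of $X_t$ and a common *mode*. They start with $m_0=(0,0)$ in transfer mode. The *tolerance* is

$$w_t=\min\Big\{\frac1p,\ \max\Big\{w_0,\frac{|m^1_t-m^2_t|}{100}\Big\}\Big\}.$$

When the link is down, the estimate and the mode stay as they are. When it is up, $g^*$ acts as follows.

* **Transfer mode.** The *nominal* action is 1 for the station with the larger estimate (station 1 in a tie) and 0 for the other. Controller $i$ takes its nominal action if $|\overline X^i_t-m^i_t|\le4w_t$, and the opposite action otherwise, except that an empty station always takes 0. The update is $m^i_{t+1}=(m^i_t-U^i_t+U^j_t)^+$. If the pair of actions is not the nominal pair, an *alarm* occurs and the mode becomes probe.

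* **Probe mode.** Controller $i$ takes $U^i_t=1_{\{\overline X^i_t>m^i_t\}}$. The update is $m^i_{t+1}=\big(m^i_t+(2U^i_t-1)w_t-U^i_t+U^j_t\big)^+$. The mode returns to transfer.

The estimate and the mode depend only on past actions and link states, so $g^*$ is decentralized. Probes are feasible because $m^i_t\ge0$. Let $r_t=|X_t-m_t|$ and $\overline r_t=|\overline X_t-m_t|$, in the Euclidean norm.

**Lemma 2.** *Suppose the link is up. In transfer mode, $r_{t+1}\le\overline r_t$ and $|dw_t|\le1/50$. In probe mode, $r_{t+1}\le\max(\overline r_t-w_t/2,\,2w_t)$ and $|dw_t|\le w_t/40$.*

*Proof.* Taking a positive part increases neither the error of an estimate nor its change. Each estimate changes by at most 1 in transfer mode and by at most $w_t+1$ in probe mode, which gives the bounds on $dw_t$. A transfer shifts a queue and its estimate equally. A probe gives

$$r_{t+1}^2\le\sum_i\big(|\overline X^i_t-m^i_t|-w_t\big)^2\le(\overline r_t-w_t)^2+w_t^2 .$$

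The right side is at most $(\overline r_t-w_t/2)^2$ if $\overline r_t\ge2w_t$, and at most $2w_t^2$ otherwise. ∎

## 5 The finite horizon problem

The equalities of Ouyang and Teneketzis hold for no $p\in(0,1)$, even with equal and commonly known initial lengths.

**Theorem 1.** *Let $0<p<1$ and $0<\lambda<\mu<1$. There are $\eta>0$ and $T_0$ such that $J^g_T\ge J^{g^c}_T+\eta T$ for all decentralized $g$ and all $T\ge T_0$. In particular, $J_d>J_c$.*

*Proof.* Without routing, the queues are stable birth-and-death chains with bounded means. Hence $J^{g^c}_T\le aT$ for some $a$ and all $T$. We may assume $J^g_T\le(a+1)T$. Put $N=\lceil2(a+1)\rceil$. By Markov's inequality, the expected number of slots $t<T$ with $S_t\le N$ is at least $T/2$.

Given the history before such a slot, consider two continuations. In both, the link is down for $N+3$ slots and then up. The first $N$ slots have potential services at both stations and no arrivals, so the system empties. The last four slots have no services, and station 1 receives arrivals in exactly the first two of them. Station 2 receives no arrivals in one continuation and four in the other.

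When the link comes up, $\overline X$ is $(2,0)$ or $(2,4)$. Controller 1 has the same information in both cases. To avoid a miss it must send in the first case and must not send in the second. So one continuation ends in a miss.

Both continuations have probabilities bounded below independently of $t$, $T$ and $g$. If $t<T-N-7$, Lemma 1 bounds below the contribution of this miss to (3). Different $t$ give misses in different slots, and summing proves the theorem. ∎

## 6 Infinite horizon

**Assumption 1.** $\mu\in(0,1)$ is fixed, $0<\varepsilon\le p^2$, and $p\le p_0$, where $p_0>0$ is sufficiently small in terms of $\mu$.

This assumption is in force in this section and in Appendices B–E. Put

$$\kappa=\frac p{\sigma^2},\qquad J_0=\frac{\sigma^2}{2\varepsilon}+\frac{\sigma^2}{2p}.$$

### 6.1 Analysis

**Theorem 2.** *Under Assumption 1, $|J_c-J_0|\le C$ and*

$$c\log\frac1p\ \le\ J_d-J_c\ \le\ J^{g^*}-J_c\ \le\ C\log\frac1p .$$

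The proof has four steps. Step 1 bounds the cost of any policy, above and below, by a weighted average of its losses. Step 2 shows that decentralized controllers must miss at every scale of the gap between $p^{-1/2}$ and $p^{-1}$. Step 3 bounds the losses of $g^*$. Step 4 combines these results.

#### Step 1

Let $\Lambda^g=\limsup_T\langle e^{-\kappa\overline Y}L\rangle_T$.

**Lemma 3.** *For every policy with $\Lambda^g<\infty$, we have $\langle I\rangle_T\to2\varepsilon$ and $J^g\le J_0+C+\Lambda^g/\varepsilon$.*

For the converse, let $J^g<\infty$. Consider the law of $(X_t,A_t,D_t,B_t,U_t)$ at a uniformly random $t<T$. These laws are tight on a countable space, so they converge in total variation along a subsequence. Fix such a subsequence, and write $\langle\cdot\rangle$ for expectation under its limit.

**Lemma 4.** *For every policy with $J^g<\infty$,*

$$\langle I\rangle=2\varepsilon,\qquad\langle e^{-\kappa S/2}\rangle\le C\varepsilon/p,\qquad\langle SI\rangle\le2\varepsilon J^g-\sigma^2+C\varepsilon,$$

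*and*

$$J^g\ge J_0-C+\frac1{4\varepsilon}\big\langle e^{-2\kappa\overline S}L\big\rangle . \tag{5}$$

Both lemmas are proved in Appendix B.

#### Step 2

Call an integer $h$ a *scale* if $p^{-1/2}\le h\le1/(100p)$. The first lemma shows that a policy of low cost cannot avoid small gaps.

**Lemma 5.** *If $J^g\le J_0+1/p$, then $\langle e^{-2\kappa S}1_{\{G\le h\}}\rangle\ge c\varepsilon h$ for every scale $h$.*

The next lemma is the only part of the lower bound that uses decentralization.

**Lemma 6.** *Let $g$ be decentralized and let $h$ be a scale. Given any history before slot $t$ with $G_t\le h$, with probability at least $c$ some slot $s\in[t,t+4h^2)$ has a miss with*

$$2h\le\overline G_s\le8h,\qquad\overline S_s\le S_t+27h .$$

Both lemmas are proved in Appendix C.

#### Step 3

**Lemma 7.** $\Lambda^{g^*}\le C\varepsilon\log(1/p)$.

The proof is in Appendix D.

#### Step 4

*Proof of Theorem 2.* Under $g^c$ we have $L_t=0$, so Lemma 3 gives $J_c\le J_0+C$. Inequality (5) gives $J_c\ge J_0-C$. Lemmas 3 and 7 then give the upper bound on $J^{g^*}-J_c$.

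For the lower bound, let $g$ be decentralized. We may assume $J^g\le J_0+1/p$. For a scale $h$, put

$$z_s=e^{-2\kappa\overline S_s}\,1_{M_s}\,1_{\{2h\le\overline G_s\le8h\}} .$$

Since $\kappa h\le C$, Lemma 6 gives

$$\sum_{s=t}^{t+4h^2-1}\mathbf Ez_s\ge c\,\mathbf E\big[e^{-2\kappa S_t}1_{\{G_t\le h\}}\big].$$

Average over $t<T$ and pass to the limit along the chosen subsequence. Lemma 5 yields $4h^2\langle z\rangle\ge c\varepsilon h$. By (4),

$$\big\langle e^{-2\kappa\overline S}L\,1_{\{2h\le\overline G\le8h\}}\big\rangle\ge2h\langle z\rangle\ge c\varepsilon .$$

At least $c\log(1/p)$ scales are powers of 5, and their intervals $[2h,8h]$ are disjoint. Summing over them in (5) gives $J^g\ge J_0-C+c\log(1/p)$. This proves the claim for small $p_0$. ∎

### 6.2 Comparison to explicit communication and to the midpoint policy

Let $J_e$ be the optimal decentralized cost when, in every up slot, each controller may also send the other one free bit. The bits are delivered after that slot's actions have been taken.

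We extend $\hat g$ to $p<1$ by keeping its definition. In an up slot, a nonempty station sends exactly when $\overline X^i_t$ is at least a common threshold. The threshold is the midpoint of the smallest and largest values that $\overline X^1_t$ or $\overline X^2_t$ can take, given the past actions and the link states.

**Theorem 3.** *Under Assumption 1:*

(a) $J_c\le J_e\le J_c+C$;

(b) $J^{\hat g}\ge J_c+c/p$.

The proof is in Appendix E.

## 7 Discussion and Conclusion

We return to the three questions of Section 1. For linear holding cost, Theorem 1 and the result of Ouyang and Teneketzis together show that decentralization is free exactly when $p=1$.

Under Assumption 1, the price is of order $\log(1/p)$. This is small relative to the total cost, but it is unbounded. At a gap of order $h$, a miss is forced about once in $h^2$ slots and has a loss of order $h$. The weighted time spent at such gaps is proportional to $h$, so every scale contributes equally.

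Theorem 3(a) identifies the cause. The free channel has the same alphabet and availability as the routing actions, and it leaves only a bounded price. The logarithm therefore comes from using one action both to communicate and to balance.

We have not found the constant in front of the logarithm. We have also not determined the order of the price for $\varepsilon>p^2$ or for nonlinear costs.

## Appendix A. Proofs of the Results in Section 3

*Proof of Lemma 1.* We use value-function induction, in the manner of Hajek (1984). Let $\mathcal V$ be the convex cone of functions with the three properties in the first sentence of the lemma. Define

$$\mathcal AV(x)=\mathbf EV(x+A),\quad\mathcal DV(x)=\mathbf EV((x-D)^+),\quad\mathcal RV=(1-p)V+pV\circ\gamma .$$

Then $V_{n+1}=S+\mathcal D\mathcal A\mathcal RV_n$. We show that each operator preserves $\mathcal V$.

All three preserve symmetry, which gives $\delta V(a,a)=0$. Clearly $\mathcal A$ and $\mathcal D$ preserve monotonicity. For $a>b$,

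$$\begin{aligned}
\delta\mathcal AV(a,b)&=\mathbf E\,\delta V(a+A^1,b+A^2),\\
\delta\mathcal DV(a,b)&=\mathbf E\,\delta V(a-D^1,b-D^2)\qquad(b\ge1),\\
\delta\mathcal DV(a,0)&=(1-\mu)\mathbf E\,\delta V(a-D^1,0)+\mu\mathbf E\big[V(a+1-D^1,0)-V(a-D^1,0)\big].
\end{aligned}$$

All terms are nonnegative for $V\in\mathcal V$.

For a fixed total, the gap of $\gamma(x)$ is nondecreasing in the gap of $x$. Hence $\delta(V\circ\gamma)(a,b)\ge0$ for $a\ge b$. For monotonicity, note that $V\circ\gamma$ is the minimum of $V$ over feasible moves. Let $x'$ be $x$ with one extra customer. An optimal move at $x'$ is either feasible at $x$, or it moves the extra customer. Copying it at $x$ in the first case, and doing nothing in the second, gives a coordinatewise smaller state. Thus $V\circ\gamma\in\mathcal V$, and $V_n\in\mathcal V$ for all $n$.

For $n\ge1$ we also have $V_n-S\in\mathcal V$, so $\mathcal A\mathcal RV_n-S$ is nondecreasing. The last identity above then gives $\delta V_{n+1}(1,0)\ge\mu$. For $a>b\ge1$, the first two identities give

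$$\delta V_{n+1}(a,b)\ge\mu^2(1-\lambda)^2(1-p)\,\delta V_n(a-1,b-1).$$

Applying this twice bounds $\delta V_n(3,2)$ below for $n\ge4$. ∎

## Appendix B. Proofs for Step 1 of Theorem 2

**Drift formulas.** We regard functions of $x\in\mathbb R^2$ as functions of $(S,\Delta)$, so that $\partial_1=\partial_S+\partial_\Delta$ and $\partial_2=\partial_S-\partial_\Delta$. Let $f$ be $C^2$. Let $f_2$ and $f_3$ bound its second derivatives and their Lipschitz constants within distance 3 of $X_t$. Taylor expansion of the two stages of (1) gives

$$\begin{aligned}
\mathbf E_t\,df(X_t)={}&\sigma^2(f_{SS}+f_{\Delta\Delta})-2\varepsilon f_S+\mu\sum_i1_{\{X^i_t=0\}}\partial_if\\
&-2\mathbf E_t\big[u_tf_\Delta(\overline X_t)\big]+O\big(f_3+(p+1_{\{Y_t=0\}})f_2\big).
\end{aligned}\tag{6}$$

Here and below, unmarked quantities are evaluated at time $t$.

We have $dS_t=\xi_t+I_t$, where $\xi_t=\sum_i(A^i_t-D^i_t)$ has mean $-2\varepsilon$ and variance $2\sigma^2$. Hence

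$$\tfrac12\mathbf E_t\,d(S_t^2)=\sigma^2-2\varepsilon S+S\,\mathbf E_tI+O(\varepsilon^2+\mathbf E_tI). \tag{7}$$

Put $\omega=e^{-\kappa S/2}$. Since $\mathbf Ee^{-\kappa\xi/2}\ge1+cp^2$, we have $\mathbf E_td\omega_t\ge cp^2\omega-Cp\,\mathbf E_tI$. As $\omega$ is bounded,

$$\langle\omega\rangle_T\le(C/p)\langle I\rangle_T+o(1). \tag{8}$$

**A test function.** For $\theta\in[\kappa,3\kappa]$, let

$$\Phi=\theta^{-2}e^{-\theta Y}(\theta G-2),\qquad W=e^{-\theta Y}(1+\theta G).$$

Using $Y=(S-G)/2$, we find

$$\Phi_S=-\tfrac\theta2\Phi,\qquad\Phi_\Delta=\tfrac12\Delta e^{-\theta Y},\qquad\Phi_{SS}+\Phi_{\Delta\Delta}=\tfrac12\theta Ge^{-\theta Y},$$

and $\partial_i\Phi=1/\theta-S$ when $X^i=0$. The function $\Phi$ is $C^2$, also across $\Delta=0$. Its gradient is $O(W/p)$, its second derivatives are $O(W)$, and their local Lipschitz constants are $O(pW)$. Moreover,

$$\mathbf E_t[B\overline Ge^{-\theta\overline Y}]=pGe^{-\theta Y}+O(pW).$$

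Since $\varepsilon\le p^2$ and $W1_{\{Y=0\}}\le C(1+pS)\mathbf E_tI$, formula (6) becomes

$$\begin{aligned}
\mathbf E_td\Phi={}&\Big(\frac{\sigma^2\theta}2-p\Big)Ge^{-\theta Y}+\mathbf E_t[e^{-\theta\overline Y}L]+\Big(\frac1\theta-S\Big)\mathbf E_tI\\
&+O\big(pW+(1+pS)\mathbf E_tI\big),
\end{aligned}$$

uniformly in $\theta$. Separating the cases $\theta G\ge1$ and $\theta G<1$ gives $pW\le Cp^2Ge^{-\theta Y}+2p\omega$.

Take $\theta_\pm=2\kappa(1\pm bp)$. The first term of the drift is then $\pm bp^2Ge^{-\theta Y}$. For a large constant $b$, it dominates the error term of the same form. Also $1/\theta_\pm=1/(2\kappa)+O(1)$. The corresponding functions $\Phi_\pm$ therefore satisfy

$$\mathbf E_td\Phi_-\le\mathbf E_t[e^{-\kappa\overline Y}L]+\Big(\frac1{2\kappa}+C-(1-Cp)S\Big)\mathbf E_tI+Cp\omega, \tag{9}$$

$$\mathbf E_td\Phi_+\ge\mathbf E_t[e^{-2\kappa\overline S}L]+\Big(\frac1{2\kappa}-C-(1+Cp)S\Big)\mathbf E_tI-Cp\omega. \tag{10}$$

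*Proof of Lemma 3.* The function $\Phi_-$ is bounded below. Summing (9) and using (8) gives

$$(1-Cp)\langle SI\rangle_T\le\Lambda^g+\Big(\frac1{2\kappa}+C\Big)\langle I\rangle_T+o(1).$$

Thus $\langle SI\rangle_T$ is bounded in $T$, and by (7) so is $\mathbf ES_T^2/T$. It follows that

$$\langle I\rangle_T=2\varepsilon+\mathbf E(S_T-S_0)/T\to2\varepsilon .$$

Hence $\limsup_T\langle SI\rangle_T\le2\Lambda^g+\varepsilon/\kappa+C\varepsilon$. Summing (7) now gives $2\varepsilon J^g\le\sigma^2+2\Lambda^g+\varepsilon/\kappa+C\varepsilon$, which is the claim. ∎

*Proof of Lemma 4.* Under the limit law, $(A,D,B)$ has its original distribution and is independent of $X$. The drift formulas therefore hold conditionally on $X$. The next state $X'$ has the same law as $X$, and $\langle S\rangle\le J^g$ by Fatou's lemma.

If $f(X')-f(X)$ is integrable, then its mean is zero. To see this, truncate $f$ to $[-n,n]$ and use dominated convergence. This applies to $S$, $S^2$ and $\Phi_+$, whose increments are bounded by multiples of $1+S$.

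The choice $f=S$ gives $\langle I\rangle=2\varepsilon$, and then (8) bounds $\langle\omega\rangle$. Formulas (7) and (10) give

$$2\varepsilon\langle S\rangle=\sigma^2+\langle SI\rangle+O(\varepsilon),\qquad\langle SI\rangle\ge\tfrac12\langle e^{-2\kappa\overline S}L\rangle+\varepsilon/\kappa-C\varepsilon .$$

The two remaining claims follow. ∎

## Appendix C. Proofs for Step 2 of Theorem 2

*Proof of Lemma 5.* Lemma 4 gives $\langle SI\rangle\le C\varepsilon/p$. Jensen's inequality, for the probability measure with density $I/(2\varepsilon)$, gives $\langle Ie^{-4\kappa S}\rangle\ge c\varepsilon$. From $dS=\xi+I$ we obtain

$$\mathbf E_t\,d(e^{-4\kappa S_t})\le(Cp^2-cp\,\mathbf E_tI)e^{-4\kappa S}.$$

The left side has mean zero under the limit law, so

$$\langle e^{-4\kappa S}\rangle\ge c\varepsilon/p. \tag{11}$$

Fix a smooth even function $\rho$ with $\rho(z)\ge|z|$ everywhere and equality for $|z|\ge1/2$. Let

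$$f=\exp\big(-2\kappa h[\rho(S/h)+\rho(\Delta/h)]\big)\le e^{-2\kappa S}.$$

Suppose $G_t>h$. Then $f=e^{-4\kappa\max(x^1,x^2)}$ at both $X_t$ and $X_{t+1}$. The longer queue is nonempty, stays longer, and receives at most $B_t$ routed customers. Thus

$$\mathbf E_tf(X_{t+1})\ge f\cdot\mathbf Ee^{-4\kappa(A^1-D^1+B)}=f\cdot\big(1+8\kappa^2\sigma^2-4\kappa p+O(p^3)\big).$$

Since $\kappa\sigma^2=p$, the drift of $f$ is at least $cp^2e^{-4\kappa S}$.

Suppose $G_t\le h$. If $X^i=0$, then $S=G$ and $\partial_if=0$. The first derivatives of $f$ are $O(pf)$, and its second and third derivatives are $O(pf/h)$. By (6), the drift is at least $-(Cp/h)e^{-2\kappa S}$.

Since $p^2\le p/h$, the two cases combine to give

$$\mathbf E_tdf\ge cp^2e^{-4\kappa S}-(Cp/h)e^{-2\kappa S}1_{\{G\le h\}} .$$

Take means under the limit law and use (11). ∎

*Proof of Lemma 6.* Put $n=h^2$, and consider a window of $2n$ slots starting at $s_0$.

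**Tubes.** For $a\in\{0,5,10\}$, let $\mathcal T^i(a)$ be the event

$$\Big|\sum_{j<k}(A^i_{s_0+j}-D^i_{s_0+j})-ah\min(k/n,1)\Big|<\frac h{10}\qquad\text{for all }k\le2n .$$

These events have probability at least some $q=q(\mu)>0$ once $p_0$ is small. Indeed, along any sequence of parameters with $p\to0$, we have $h\to\infty$, $\varepsilon h\to0$ and $\sigma^2\to2\mu(1-\mu)$. By Donsker's theorem for triangular arrays with bounded steps (Billingsley 1999), the walk with time scaled by $n$ and space by $h$ converges weakly to a nondegenerate Brownian motion. That motion gives positive probability to each of the three open tubes.

Call the link sequence in the window *good* if it has at most $h/10$ up slots, with at least one in the second half. This has probability at least $1-20ph-e^{-pn}\ge1/3$.

Suppose the link sequence is good and $\mathcal T^i(a)$ occurs. Transfers displace queue $i$ by at most $h/10$. The queue is empty at the start of the last slot in which it has an unused service, so it has at most $h/5+1$ unused services in the window. Hence, under every policy and for $1\le k\le2n$,

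$$\overline X^i_{s_0+k-1}\text{ and }X^i_{s_0+k}\text{ are within }h/2\text{ of }X^i_{s_0}+ah\min(k/n,1). \tag{12}$$

**First window.** Take $s_0=t$ and the event $\mathcal T^1(5)\cap\mathcal T^2(0)$. By (12), with probability at least $q^2/3$,

$$3h\le\Delta_{t+2n}\le7h,\qquad S_{t+2n}\le S_t+6h. \tag{13}$$

**Second window.** Take $s_0=t+2n$. Condition on a history satisfying (13) and on a good link sequence in this window. The two stations' strings of arrivals and potential services remain independent. By (12):

* On $\mathcal T^1(0)\cap\mathcal T^2(0)$ and on $\mathcal T^1(10)\cap\mathcal T^2(10)$, we have $\overline\Delta\in[2h,8h]$ throughout the window.
* On $\mathcal T^1(0)\cap\mathcal T^2(10)$, we have $\overline\Delta\in[-8h,-2h]$ throughout its second half.

In all three cases $\overline S\le S_t+27h$.

Let $E^1$ be the set of station 1's strings on which it would send in every up slot, if it never received a customer in the window. Let $E^2$ be the set of station 2's strings on which it would never send, if it received a customer in every up slot. By induction over the slots, $u=1$ in every up slot if and only if $E^1\cap E^2$ occurs. Each $E^i$ depends only on station $i$'s string. There are three cases.

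1. If $\mathbf P(E^1\mid\mathcal T^1(0))\le1/2$, consider $(\mathcal T^1(0)\setminus E^1)\cap\mathcal T^2(0)$. Some up slot has $u\ne1$ while $\overline\Delta\in[2h,8h]$.
2. If $\mathbf P(E^2\mid\mathcal T^2(10))\le1/2$, the same holds on $\mathcal T^1(10)\cap(\mathcal T^2(10)\setminus E^2)$.
3. Otherwise, consider $\mathcal T^1(0)\cap E^1\cap\mathcal T^2(10)\cap E^2$. An up slot in the second half has $u=1$ while $\overline\Delta\in[-8h,-2h]$.

In each case the event has probability at least $q^2/4$ and produces the required miss. The overall probability is at least $q^4/36$. ∎

## Appendix D. Proofs for Step 3 of Theorem 2

Define a weight and a capped loss by

$$F=e^{-\kappa S/2}\cosh(\kappa\Delta),\qquad\ell_t=\min(\overline G_t,1/p)\,1_{M_t}.$$

In this appendix and the next, $\preceq$ denotes an inequality that holds up to $o(1)$. For each $t$, all variables below take finitely many values, so all expectations are finite.

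**Lemma 8.** *There is a constant $C_0$ such that the following hold under every policy.*

(a) *For a nonnegative process $\Psi_t$ determined by the history before slot $t$, put*
$$\mathcal L\Psi_t=\mathbf E_t\big[d\Psi_t+C_0p|d\Psi_t|\big]+C_0p^2\Psi_t .$$
*Then $0\preceq\langle F\mathcal L\Psi\rangle_T$.*

(b) $\langle F1_{\{Y\le1\}}\rangle_T\preceq Cp\langle F\rangle_T$.

(c) *If $k:[0,\infty)\to[0,\infty)$ is nonincreasing, then $\langle Fk(G+2)\rangle_T\preceq Cp\langle F\rangle_T\int_0^{1/p}k$.*

(d) *If $\langle F\ell\rangle_T\preceq ap\langle F\rangle_T$ with $0<a\le p^{-1/2}$, then $\Lambda^g\le Ca\varepsilon$.*

*Proof.* We apply (6) to $F$. We have $\sigma^2(F_{SS}+F_{\Delta\Delta})=\frac54p\kappa F$, and $\partial_iF\le-\kappa F/2$ when $X^i=0$. For $z\ge0$,

$$\cosh z-1\le\sinh z\le\min(z,1)\cosh z .$$

So the transfer term in (6) is at most

$$-2\kappa\,\mathbf E_t\big[(B-2\cdot1_M)\,\overline\omega\sinh(\kappa\overline G)\big]\le-2p\kappa\big((1-Cp)F-2\omega\big)+Cp^2F\,\mathbf E_t\ell .$$

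The remaining terms are $O(p^3F+p^2F1_{\{Y=0\}})$. Therefore

$$\mathbf E_tdF\le-cp^2F-cpF1_{\{Y=0\}}+Cp^2\omega+Cp^2F\,\mathbf E_t\ell. \tag{14}$$

Since $\omega\le F$ and $\mathbf E_t\ell\le1$, we can choose $C_0$ such that

$$\mathbf E_tdF\le C_0p^2F-cpF1_{\{Y=0\}},\qquad|dF|\le C_0pF. \tag{15}$$

(a) We have $d(F\Psi)_t=F_{t+1}d\Psi_t+\Psi_tdF_t$. By (15), its conditional mean is at most $F_t\mathcal L\Psi_t$. Sum over $t$ and use $F_T\Psi_T\ge0$.

(b) Summing (15) gives the bound for $Y=0$. If $Y_t=1$, then $Y_{t+1}=0$ with probability at least $\mu(1-\lambda)(1-p)$. Apply the first bound at horizon $T+1$, using $F_t/2\le F_{t+1}\le2F_t$.

(c) Put $a=\int_0^{1/p}k$. Let $\Theta$ be the even $C^1$ function that vanishes for $|z|\ge2/p$ and has

$$\Theta''(z)=-k(|z|)\ \text{ for }|z|<1/p,\qquad\Theta''(z)=pa\ \text{ for }1/p<|z|<2/p .$$

Then $0\le\Theta\le2a/p$, $|\Theta'|\le a$, and $\Theta''(z)\le2pa-k(|z|)$ almost everywhere. Without unused services and transfers, the increment of $\Delta$ has mean zero, variance $2\sigma^2$ and size at most 2. Those two effects change it by at most $I_t+2B_t$. Hence

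$$\mathcal L\Theta(\Delta_t)\le-\sigma^2k(G+2)+Ca\big(p+1_{\{Y=0\}}\big).$$

Now apply (a) and (b).

(d) By (14) and (8), $\langle F\rangle_T\preceq(C/p)\langle I\rangle_T+C\langle F\ell\rangle_T$. Since $ap\le\sqrt p$ is small, the hypothesis gives $\langle F\ell\rangle_T\preceq Ca\langle I\rangle_T$. By (4),

$$e^{-\kappa\overline Y}L\le2\overline\omega\,e^{\kappa\overline G/2}(1+p\overline G)\,\ell\le CF\ell .$$

As $I\le2$, it follows that $\Lambda^g<\infty$. Lemma 3 then gives $\langle I\rangle_T\to2\varepsilon$, which proves (d). ∎

*Proof of Lemma 7.* We construct a potential $\Psi$ such that

$$\mathcal L\Psi\le-c\,\mathbf E_t\ell+C\Big(\frac1{G+w_0}+p+1_{\{Y\le1\}}\Big). \tag{16}$$

Until $K$ is fixed, constants do not depend on it.

**The potential.** Let $\psi(z)$ equal $0$ for $z\le0$, $z^2/2$ for $0\le z\le1$, and $z-1/2$ for $z\ge1$. Let $\varphi(z)=(e^{pz}-1-pz)/p^2$. For $z\ge0$ we have $\varphi'\ge z$, $\varphi''=1+p\varphi'$ and $p\varphi\le\varphi'$. Define

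$$Z=\begin{cases}w\,\psi(r/w-2)&\text{in transfer mode},\\ w\,\psi(r/w-5/2)+w/4&\text{in probe mode},\end{cases}$$

$$R=(Z-4w)^+,\qquad\Psi=Z+\varphi(R)/w_0,\qquad H=w+\varphi'(R).$$

The function $Z$ is nondecreasing and 1-Lipschitz in $r$, and 3-Lipschitz in $w$. Its gradient in $X$ is $(C/w)$-Lipschitz.

Since $R\ge r-7w$, both $r$ and $Z$ are at most $CH$. Bounded changes of $r$ or $w$ alter $H$ by a bounded factor. By the definition of $w$,

$$\ell\le(100w+2\overline r)B\le CHB. \tag{17}$$

The map $z\mapsto z+C_0p|z|$ is increasing and subadditive. So in bounding $\mathcal L\Psi$ we may treat the two stages of (1) separately, and use upper bounds on the increments.

**The routing stage.** Every up slot is of one of three types.

*(i) A probe, or an alarm with $\overline r\ge4w$.* With $w$ held fixed, $Z$ drops by at least $w/4$. For a probe this follows from Lemma 2. For an alarm, $Z$ goes from $\overline r-\frac52w$ to at most $\overline r-\frac{11}4w$. Since $|dw|\le w/40$, both $Z$ and $Z-4w$ drop in all by at least $w/4-7w/40\ge w/16$.

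Let $R$ now denote its value just before routing. If $R\le w_0$, then $\varphi'(R)\le2w_0\le2w$. If $R>w_0$, then

$$\varphi'(R)-\varphi'(R-w_0/16)\le\frac{w_0}{16}\big(1+p\varphi'(R)\big)\le\frac{\varphi'(R)}8,$$

so $\varphi(R)/w_0$ drops by at least $\varphi'(R)/32$. In both cases $\Psi$ drops by at least $cH$.

*(ii) Transfer mode without an alarm.* By Lemma 2, $\Psi$ rises by at most $C(1+\varphi'(R)/w_0)$.

*(iii) An alarm with $\overline r<4w$.* The nominal sender must be empty, so $Y_t\le1$. Here $R$ stays zero, and $\Psi$ rises by at most $w\le1/p$.

**The arrival and service stage.** The mean change of $X^i$ is $-\varepsilon+\mu1_{\{X^i=0\}}$. If $X^i=0$, then $X^i-m^i\le0$, and so $\partial_i\Psi\le0$. The mean change of $\Psi$ in this stage is therefore at most $C\varepsilon|\nabla\Psi|$ plus $C$ times the local Lipschitz constant of $\nabla\Psi$.

**Case 1: the mode is probe, or $r_t>6w_t$.** We use $p\le1/w_0$. Near $X_t$ we have $|\nabla\Psi|\le CH/w_0$, and $\nabla\Psi$ has Lipschitz constant at most

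$$C\Big(\frac1w+\frac{\varphi'(R)}{ww_0}+\frac{\varphi''(R)}{w_0}\Big)\le\frac{CH}{w_0^2}.$$

Also $p^2\Psi\le Cp^2H+p\varphi'(R)/w_0\le CH/w_0^2$. Type (iii) cannot occur, and type (ii) has probability at most $p$. Thus all contributions to $\mathcal L\Psi$ other than type (i) total at most $CH/w_0^2=CpH/K^2$.

Type (i) has probability at least $\lambda p$. This is clear in probe mode. In transfer mode, some station has $|X^i-m^i|>6w/\sqrt2>4w+1$. If it receives an arrival and the link is up, it is nonempty and raises an alarm. Hence

$$\mathcal L\Psi\le-cpH+CpH/K^2 .$$

Fix $K$ so large that the second term is at most half the size of the first. Then (16) follows from (17).

**Case 2: the mode is transfer and $r_t\le6w_t$.** Here $Z_t\le\frac72w$, so $R=0$ throughout the slot and $H=w$. The arrival and service stage, type (ii), and the term $C_0p^2\Psi$ together contribute at most $C/w$.

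In type (i), the drop of $\Psi$ is at least $c\ell$, by (17). Type (iii) has probability at most $p1_{\{Y\le1\}}$. It therefore contributes at most $C1_{\{Y\le1\}}$ to each of $\mathcal L\Psi$ and $\mathbf E_t\ell$.

A miss of type (ii) requires $(m^1-m^2)\overline\Delta\le0$, and then

$$|m^1-m^2|+\overline G\le\sqrt2\,\overline r\le9w .$$

This forces $w=w_0$. Such misses contribute at most $9pw_0=9K^2/w$ to $\mathbf E_t\ell$. Altogether,

$$\mathcal L\Psi\le-c\,\mathbf E_t\ell+C/w+C1_{\{Y\le1\}} .$$

Finally, either $w=1/p$ or $G+w_0\le110w$. This proves (16).

**Conclusion.** Apply Lemma 8(a)–(c) to (16), with $k(z)=1/(z+w_0)$. This gives $\langle F\ell\rangle_T\preceq Cp\log(1/p)\langle F\rangle_T$. Lemma 8(d) completes the proof. ∎

## Appendix E. Proofs of the Results in Section 6.2

*Proof of Theorem 3(a).* A centralized controller can simulate the free bits, so $J_c\le J_e$.

For the upper bound, use the constant tolerance $w_0=K/\sqrt p$, with $K$ chosen anew. In every up slot, each controller takes its nominal action, or 0 if its queue is empty. It then sends the bit $\beta^i=1_{\{\overline X^i>m^i\}}$, and the estimates become

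$$m^i_{t+1}=\big(m^i_t+(2\beta^i_t-1)w_0-U^i_t+U^j_t\big)^+ .$$

The probe bound of Lemma 2 on $r_{t+1}$ now holds in every up slot. With $\chi(z)=1/(1+z^2)$ and $\psi$ as in Appendix D, put

$$\Psi=w_0\big[\chi(\Delta/w_0)+\chi(S/w_0)\big]\,e^{\psi(r/w_0-2)} .$$

The bracket lies between $\chi(G/w_0)$ and $2\chi(G/w_0)$. When $X^i=0$, its $\partial_i$-derivative vanishes, so again $\partial_i\Psi\le0$. Locally, $\nabla\Psi$ is $O(\Psi/w_0)$ and has Lipschitz constant $O(\Psi/w_0^2)$.

In an up slot, routing multiplies the bracket by $1+O(1/w_0)$. The exponential factor does not increase, and it is multiplied by at most $e^{-1/2}$ if $r_t\ge4w_0$. Hence

$$\mathcal L\Psi\le Cp\big(K^{-2}+w_0^{-1}+p\big)\Psi-cp\Psi1_{\{r\ge4w_0\}},$$

with constants independent of $K$. If $r<4w_0$, then $\Psi\le Cw_0\chi(G/w_0)$. So for large $K$,

$$\mathcal L\Psi\le-cp\Psi+Cpw_0\,\chi(G/w_0).$$

A miss implies that the nominal sender does not have the strictly longer queue, so $\overline G\le2\overline r$. On a miss, therefore,

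$$\ell\le2\overline r\,(1+4\overline r^2/w_0^2)\,\chi(\overline G/w_0)\le C\Psi .$$

Thus $\mathbf E_t\ell\le Cp\Psi$. Lemma 8(a) and (c) give

$$\langle F\ell\rangle_T\preceq Cpw_0\langle F\chi(G/w_0)\rangle_T\preceq Cp^2w_0^2\langle F\rangle_T=CK^2p\langle F\rangle_T .$$

Lemma 8(d) and Lemma 3 yield $J_e\le J_0+C\le J_c+C$. ∎

*Proof of Theorem 3(b).* We may assume $J^{\hat g}\le J_0+1/p$. Let $h=\lfloor1/(100p)\rfloor$. By Lemma 4,

$$\langle e^{-2\kappa S}1_{\{S>N/p\}}\rangle\le Ce^{-N/\sigma^2}\varepsilon/p .$$

For a large constant $N$, Lemma 5 therefore gives $\langle1_{\{G\le h,\,S\le N/p\}}\rangle\ge c\varepsilon/p$.

Start from such a state. By (13), with probability at least $c$ we have $\Delta\ge3h$ and $S\le(N+1)/p$ exactly $2h^2$ slots later. Let $n'=\lceil3(N+2)/p\rceil$. With probability at least $cp$, the link is then down for $n'$ slots and up in the next one.

By Kolmogorov's maximal inequality, with probability at least $1/2$ the partial sums of $A^i-D^i$ at both stations stay within $h/3$ of zero during these $n'+1$ slots. In that event neither queue moves by more than $h$ before the decision. At the up slot, then,

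$$\overline\Delta\ge h,\qquad\overline S\le(N+2)/p<n'/2 .$$

The common history reveals nothing about arrivals and services in those $n'$ down slots. So the largest possible queue length is at least $n'$, and the threshold is at least $n'/2$. Neither controller sends, which is a miss with $L\ge h$.

This miss occurs at a fixed lag from the starting slot. Averaging over starting slots gives

$$\langle e^{-2\kappa\overline S}L\rangle\ge c\,h\cdot p\cdot\frac\varepsilon p\ge\frac{c\varepsilon}p .$$

The claim follows from (5) and $J_c\le J_0+C$. ∎
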